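# Postponing Easy Examples: Fast Online-Bandit Strategies for Minimax Learning on Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_{w\in\mathcal W}\max_{p\in\mathcal K}\langle L(w);p\rangle$, where $L$ lists $n$ bounded convex losses, $\mathcal K$ is a subset of the simplex, and the model is trained by a black-box online learner with regret $C\sqrt T$. On the capped simplex $\mathcal S_{n,k}$, Roux, Wirth, Pokutta and Kerdreux reach a dual gap of $C/\sqrt T+\tilde{\mathcal O}(\sqrt{kn/T})$ with $k$ data points per round. The best later bound of this kind has second term $\tilde{\mathcal O}(\sqrt{n/(kT)})$. We obtain $\tilde{\mathcal O}(C/\sqrt T+n/(bT))$ with high probability, using $\mathcal O(b)$ data points per round on average. This holds for **every** compact convex $\mathcal K$ and **every** budget $b\in[n]$, with no Lipschitz assumption. The strategy postpones data points whose current loss is small, which lets the dual player use a constant step size. We extend the result to noisy losses and prove a lower bound that matches up to logarithmic factors.

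## 1 Introduction

Consider $n$ data points and a compact convex set $\mathcal W$ of model parameters. The loss $L_i:\mathcal W\to[0,1]$ of the $i$-th point is continuous and convex, and $L=(L_1,\dots,L_n)$. Given a nonempty compact convex subset $\mathcal K$ of the simplex $\mathcal S_n$, we want to solve
$$\min_{w\in\mathcal W}\ \max_{p\in\mathcal K}\ \langle L(w);p\rangle.\tag{OPT}$$
The capped simplex $\mathcal S_{n,k}=\{p\in\mathcal S_n: p_i\le 1/k\ \forall i\}$ gives the average top-$k$ loss. Divergence balls, transport balls and mixtures of groups give other forms of distributionally robust optimization (DRO).

Roux et al. [1] let a combinatorial bandit choose $k$ data points per round for an online learner with worst-case regret $C\sqrt T$. For $\mathcal K=\mathcal S_{n,k}$, their Theorem 4.1 bounds the dual gap, with probability $1-\delta$, by
$$\frac{C}{\sqrt T}+2\sqrt{\frac{kn}{T}\log\frac n\delta}+4\sqrt{\frac{kn}{T}\log\frac nk}+\frac kT\log\frac n\delta.\tag{1}$$
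With mirror descent as the learner, Zhang et al. [2] reduce the bandit's share to $\mathcal O(\sqrt{n\log n/(kT)})$. Accuracy $\epsilon$ then still takes at least of order $n/\epsilon^2$ loss evaluations. Faster methods are known for particular sets $\mathcal K$ and Lipschitz losses on particular domains (Section 5), but they do not apply to a black-box learner.

The approach of [1] also needs the extreme points of $\mathcal K$ to be sparse, and their sparsity fixes the batch size. Its authors ask for the same guarantees with smaller batches. We improve the rate and remove both restrictions.

**Contributions.**

1. For every $\mathcal K$ and every $b\in[n]$, we obtain the dual gap $\tilde{\mathcal O}(C/\sqrt T+n/(bT))$ with $\mathcal O(b)$ evaluations per round on average (Theorem 3.1). Accuracy $\epsilon$ thus takes $\tilde{\mathcal O}(C^2/\epsilon^2+n/\epsilon)$ evaluations. This is the main result.
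2. If the losses are expectations, observed with variance at most $\sigma^2$, only $\tilde{\mathcal O}(\sigma^2n/\epsilon^2)$ further samples are needed (Theorem 3.2).
3. On $\mathcal S_{n,k}$ we give a sharper bound under exactly the hypothesis of (1), and a nearly matching lower bound (Theorems 4.1 and 4.2).

**Outline.** Section 2 presents the strategy and Section 3 its guarantees. Section 4 treats the capped simplex and optimality. Section 5 discusses earlier work and Section 6 concludes. The proofs are in Appendices A and B.

**Notation.** The dual gap is
$$\Delta(w',p')=\max_{p\in\mathcal K}\langle L(w');p\rangle-\min_{w\in\mathcal W}\langle L(w);p'\rangle,$$
and $V$ is the value of (OPT). Products, squares, exponentials and inequalities of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $\mathrm{KL}(p)=\mathrm{KL}(p\|\mathbf 1/n)$ and
$$\Lambda=\max_{p\in\mathcal K}\mathrm{KL}(p)\le\log n.$$
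For $\mathcal S_{n,k}$ we have $\Lambda=\log(n/k)$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors, and in such bounds we take $C\ge1$. An *evaluation* is an access to one loss at one parameter. Throughout, $\delta\in(0,1)$.

## 2 Postponing against an online learner

The $w$-player is a deterministic online algorithm. It proposes a parameter, is shown a data point, and updates. If it is shown nothing in a round, its proposal stays the same.

**Assumption 2.1.** On every sequence $i_1,i_2,\dots$ of at most $T$ data points, the proposals satisfy $\sum_t\big(L_{i_t}(w_t)-L_{i_t}(w)\big)\le R$ for all $w\in\mathcal W$.

The typical case is $R=C\sqrt T$. One of our bounds is sharper for the following common class. We call the learner *first-order* if it uses only subgradients $\xi_t$ of the losses at its proposals, these lie in a convex set $\mathcal G=-\mathcal G$, and $\sum_t\langle\xi_t;w_t-w\rangle\le R$ for all $w$ and all sequences of at most $T$ vectors of $\mathcal G$. We then put $M=\sup\{\langle\xi;w-w'\rangle:\xi\in\mathcal G,\ w,w'\in\mathcal W\}$. Mirror descent is first-order. For online gradient descent with $G$-Lipschitz losses on a domain of diameter $D$, we have $R=GD\sqrt T$ and $M=GD$.

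**Feedback.** Our $p$-player uses two operations that are available in (OPT) but not in an adversarial bandit problem. It may look at $L_i(w_t)$ before showing point $i$ to the learner. It may also evaluate losses at an average of past proposals. We count the cost of both.

**Postponement.** Divide time into blocks, and keep the sampling distribution fixed within each block. Let a point have loss $g$ in the current block and $g'$ in the next. Suppose we postpone it to the next block with probability $\gamma(1-g)$. This does not change how often the point is shown, so it respects any constraint set $\mathcal K$. It changes the expected loss of the learner by
$$\gamma(1-g)(g'-g)=\frac\gamma2(g'-g)^2+\frac\gamma2\big[(1-g)^2-(1-g')^2\big].\tag{2}$$
The bracket telescopes over the blocks, so the $p$-player earns the squared variation of the losses. Optimistic exponential weights with step size $\eta$ loses only $\mathcal O(\eta)$ times this variation. Hence $\eta$ can be a constant, and $m$ blocks give an error of order $(1+\Lambda)/m$.

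**Algorithm 1** (Postponing strategy).

*Input:* integers $m,B\ge1$, a number $\gamma\in(0,1/2]$, a continuous convex penalty $r:\mathcal K\to\mathbb R$ (by default $r=0$), and a learner.

1. Set $T=mB$, $\eta=\gamma/12$, $g_0=\mathbf 1$ and $p_0=\mathbf 1/n$. Repeat Lines 2–5 for $j=1,\dots,m$.
2. $x_j\leftarrow\sum_{l=1}^{j-1}g_l+g_{j-1}-\frac\gamma2(\mathbf 1-g_{j-1})^2$.
3. $p_j\leftarrow\arg\max_{p\in\mathcal K}\{\langle x_j;p\rangle-j\,r(p)-\mathrm{KL}(p)/\eta\}$.
4. In each of the next $B$ rounds $t$, read the proposal $w_t$ and toss a fair coin.
   - Heads: draw $i\sim p_j$, and show it to the learner with probability $1-\gamma(1-L_i(w_t))$.
   - Tails: draw $i\sim p_{j-1}$, and show it to the learner with probability $\gamma(1-g_{j-1,i})$.
5. $g_j\leftarrow L(\bar w_j)$, where $\bar w_j$ is the average of these $B$ proposals.

*Return:* $\bar w=\frac1m\sum_{j=1}^m\bar w_j$ and $\bar p=\frac1m\sum_{j=1}^mp_j$.

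**Description of Algorithm 1.** Line 2 predicts that the last loss vector will repeat, and its quadratic term accounts for the bracket in (2). In Line 4, heads holds back easy points, and tails brings back an estimate of the mass held back in the previous block. Line 5 is a pass over the data, which can be made one point at a time.

The algorithm makes at most $T+nm$ evaluations. The set $\mathcal K$ enters only in Line 3, once per block. On $\mathcal S_{n,k}$ with $r=0$, that line is the capping step which [1] performs in every round.

The penalty $r$ is needed only to obtain a dual solution from an arbitrary learner. For this we use the recursive regularization of Carmon et al. [9].

**Algorithm 2** (Dual solution for any learner).

1. Set $S=1+\lceil\log_2(nT^2)\rceil$, $r_0=0$, $\lambda_0=1/T$, and $\lambda_s=2^{s-1}/T$ for $s\ge1$.
2. For $s=0,\dots,S$, run Algorithm 1 with penalty $r_s$ and a restarted learner. Call the output $(\bar w^s,\bar p^s)$, and set $r_{s+1}(p)=r_s(p)+\lambda_s\|p-\bar p^s\|_2^2$.

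*Return:* $(\bar w^0,\bar p^S)$.

## 3 Minimax learning on arbitrary sets

**Theorem 3.1.** *Let $\mathcal K\subseteq\mathcal S_n$ be nonempty, compact and convex, and let the learner satisfy Assumption 2.1. Fix $\gamma=1/2$ and put*
$$\varepsilon(\delta)=\frac{2R}{T}+\sqrt{\frac{8\log(1/\delta)}{T}}+\frac{24\Lambda+1}{m}.$$
*Each of the following holds with probability at least $1-\delta$.*

*(a) The output of Algorithm 1 satisfies $\max_{p\in\mathcal K}\langle L(\bar w);p\rangle-V\le\varepsilon(\delta)$.*

*(b) The output of Algorithm 2 satisfies $\Delta(\bar w^0,\bar p^S)\le(S+2)\,\varepsilon\big(\delta/(S+1)\big)$.*

*(c) If the learner is first-order, the output of Algorithm 1 satisfies*
$$\Delta(\bar w,\bar p)\le\frac{6R}{T}+M\sqrt{\frac{8\log(1/\delta)}{T}}+\frac{24\Lambda+1}{m}.$$

*Proof.* See Appendix A.2. ∎

For a budget $b\in[n]$, take $B=\lceil n/b\rceil$. There are then at most $b+1$ evaluations per round on average, and $1/m\le2n/(bT)$. With $R=C\sqrt T$, part (b) gives
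$$\Delta=\tilde{\mathcal O}\Big(\frac{C}{\sqrt T}+\frac{n}{bT}\Big).$$
Counting all $S+1$ runs in $T$ changes only the logarithmic factors.

At $b=k$, the second term is the square of the term $\sqrt{n/(kT)}$ of [2]. Even at $b=1$ it improves on the term $\sqrt{kn/T}$ of (1), which answers the question of [1] on smaller batches. The theorem also covers the $\alpha$-sets proposed in [1] without an algorithm, and sets with dense extreme points such as $\chi^2$-balls.

**Noisy losses.** The bounds of [2–4] are proved in a more general model, to which our result extends. Let $L_i(w)=\mathbb E_{\zeta\sim\mathcal D_i}\,\ell(w,\zeta)$, where $\ell$ takes values in $[0,1]$. In Lines 4 and 5, replace each value of $L_i$ by the value of $\ell$ on a fresh sample from $\mathcal D_i$. To show $i$ to the learner, give it $\ell(\cdot,\zeta)$ for another fresh sample. Assumption 2.1 now refers to these sampled losses. One run uses at most $2T+nm$ samples.

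**Theorem 3.2.** *Suppose that $\mathrm{Var}_{\zeta\sim\mathcal D_i}\,\ell(w,\zeta)\le\sigma^2$ for all $i$ and $w$, and put $\Lambda_\delta=\Lambda+\log(3/\delta)$. In a run with failure probability $\delta$, use $\gamma=\min\{1/2,\sqrt{\Lambda_\delta/(m\sigma^2)}\}$. Then parts (a) and (b) of Theorem 3.1 hold with*
$$\varepsilon(\delta)=\frac{2R}{T}+\sqrt{\frac{8\log(3/\delta)}{T}}+\frac{26\Lambda_\delta}{m}+19\,\sigma\sqrt{\frac{\Lambda_\delta}{m}}.$$

*Proof.* See Appendix A.3. ∎

For $R=C\sqrt T$, an $\epsilon$-optimal model therefore takes
$$\mathcal O\Big(\frac{C^2+\log(3/\delta)}{\epsilon^2}+\frac{n\Lambda_\delta}{\epsilon}+\frac{\sigma^2n\Lambda_\delta}{\epsilon^2}\Big)$$
samples. For constant $\sigma$ this recovers the known order $n\log n/\epsilon^2$, and the dependence on $n$ improves as $\sigma$ decreases. On the simplex, the last term is necessary up to logarithms, by the $\Omega(\sigma\sqrt{n/N})$ lower bound of [4] for $N$ samples of losses with range $[0,\sigma]$.

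## 4 Minimax learning on the capped simplex

We return to exact losses and take $\mathcal K=\mathcal S_{n,k}$. As in [1], the learner is now shown $k$ points per round and suffers $\langle L(w_t);a_t\rangle$, where $a_t$ is uniform on these points. Let $R_T^w$ be its regret. Here a more direct strategy keeps the learner's term of (1) unchanged.

Let $Z$ have independent coordinates with $\mathbb P(Z_i>z)=2^{-z}$ for $z\ge0$. Write $y_{(k)}$ for the $k$-th largest coordinate of $y$, and define the shortlist
$$J(x,Z)=\{i:x_i+Z_i+1\ge(x+Z)_{(k)}\}.$$

**Algorithm 3** (Shortlist strategy on $\mathcal S_{n,k}$).

1. Set $x=0$ and $B=\lceil n/k\rceil$.
2. In round $t$, draw two independent copies $Z,Z'$ and evaluate $L_i(w_t)$ on $J(x,Z)\cup J(x,Z')$. Show the learner the $k$ points of this set with the largest losses.
3. After every $B$ rounds, add to $x$ the value of $L$ at the average of the last $B$ proposals.

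*Return:* $\bar w=\frac1T\sum_tw_t$ and $\bar a=\frac1T\sum_ta_t$.

**Theorem 4.1.** *Algorithm 3 makes at most $5kT$ evaluations in expectation in $T$ rounds. With probability at least $1-\delta$, for all $T$ simultaneously,*
$$\Delta(\bar w,\bar a)\le\frac{R_T^w+\lceil n/k\rceil\log_2(n/k)+2\log(1/\delta)}{T}.$$

*Proof.* See Appendix B.1. ∎

The next lower bound applies to all randomized algorithms. A *query* $(i,w)$ returns $L_i(w)$ and a subgradient, at any $w\in\mathcal W$.

**Theorem 4.2.** *Let $1\le k,m\le n/4$ be integers. There are a polytope $\mathcal W$, a finite family of instances with $V=0$, and one deterministic learner with the following properties.*

*(a) The learner makes one query per point shown. On every instance and every sequence, its regret is at most $k+m$ if it is shown single points, and at most $1+m/k$ if it is shown sets of $k$ points.*

*(b) Let $\mathcal K\supseteq\mathcal S_{n,k}$. For every randomized algorithm making at most $nm/320$ queries, there is an instance on which its output $\hat w$ satisfies $\max_{p\in\mathcal K}\langle L(\hat w);p\rangle\ge1/(4m)$ with probability at least $4/5$.*

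*Proof.* See Appendix B.2. ∎

To compare with the upper bounds, let $n/b\le T\le(n/(321b))^2$ and take $m=\lceil320bT/n\rceil\le\sqrt T$. Any algorithm with $bT$ queries then has gap $\Omega(n/(bT))$. Yet a learner with regret $2\sqrt T$ exists for sets of $k$ points, and also for single points if $k\le\sqrt T$. For larger $T$, we have $n/(bT)=\mathcal O(1/\sqrt T)$.

The term $R/T$ is unavoidable for strategies that average the proposals: take $L_i(w)=w$ on $[0,1]$ and a learner that always proposes $\min\{1,R/T\}$. Thus, for $C\ge2$ and up to logarithms, Theorem 3.1 is optimal in the worst case over $\mathcal K$, and Theorem 4.1 is optimal for every $k\le n/4$.

## 5 Related work

**Online-bandit strategies.** The closest works are [1] and [2]. Bai et al. [3] allow any batch size on the simplex, and Soma et al. [4] give a template for general sets $\mathcal K$. All of these bounds require at least of order $n/\epsilon^2$ evaluations. Theorem 3.2 shows that this order is caused by noise in the losses, and that it disappears on a fixed data set.

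**Lipschitz losses in a fixed geometry.** Suppose the losses are $G$-Lipschitz on a Euclidean domain of diameter $D$, so that $C=GD$. Building on [5], Carmon and Hausler [6] use $\tilde{\mathcal O}(C^2/\epsilon^2+n(C/\epsilon)^{2/3})$ gradient queries for group and $f$-divergence DRO. For the maximal loss, [7] extends this approach to simplex domains. On $\mathcal S_{n,k}$ with constant $C$, Levy et al. [8] use $\tilde{\mathcal O}(n/(k\epsilon^2))$ queries, and [9] obtains a dual solution with $\tilde{\mathcal O}(n)$ more.

Under their extra assumptions these bounds can be smaller than ours, and we do not improve on them in those regimes. For instance, the term in $n$ of [6] is smaller than ours when $C^2\epsilon<1$ and larger when $C^2\epsilon>1$. Theorem 4.2 shows that such rates are impossible under the hypothesis of [1] alone.

**Techniques.** Optimistic prediction is taken from Rakhlin and Sridharan [10]. Regret bounds in terms of the squared variation of each coordinate are due to Steinhardt and Liang [11]. The quadratic term in Line 2 was suggested by Sherman's area-convex regularizer [12]. To our knowledge, paying for the variation by postponing data points is new.

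Algorithm 2 adapts [9]. We use the average dual iterate in place of their best response, which makes it work with noise. The auxiliary learner in the proof of Theorem 3.1(c) comes from Nemirovski et al. [13].

Algorithm 3 combines the perturbed leader of Kalai and Vempala [14] with the observation of Bhaskara et al. [15] that playing the better of two probed actions gives constant regret. The latter work sees the whole loss vector after each round. Theorem 4.2 adapts the randomly placed chain of [5].

## 6 Conclusion

For bounded convex losses, an online learner with regret $C\sqrt T$ solves (OPT) on any set $\mathcal K$ with $\tilde{\mathcal O}(C^2/\epsilon^2)$ single-point updates and $\tilde{\mathcal O}(1/\epsilon)$ passes over the data. The extreme points of $\mathcal K$ play no role in this count. We do not know whether the logarithmic overhead of Algorithm 2 is necessary for learners that are not first-order.

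## Appendix A. Proofs with arbitrary sets

We use three standard facts.

- **(F1)** $e^y\le1+y+y^2$ for $y\le1$.
- **(F2)** $\langle y;p\rangle-\mathrm{KL}(p\|q)\le\log\langle e^y;q\rangle$ for $p,q\in\mathcal S_n$ and $y\in\mathbb R^n$.
- **(F3)** If $\varphi$ is finite and concave on $\mathcal K$, and $q$ maximizes $\psi=\varphi-\mathrm{KL}/\eta$ over $\mathcal K$, then $\psi(p)\le\psi(q)-\mathrm{KL}(p\|q)/\eta$ for all $p\in\mathcal K$.

The last is the three-point inequality, obtained from the one-sided derivative at $q$ in the direction $p-q$.

### A.1 The game between blocks

Put $u_j=\mathbf 1-g_j$ and $F_r(g)=\max_{p\in\mathcal K}\{\langle g;p\rangle-r(p)\}$. For $g,z\in[0,1]^n$, define
$$P_j(g)=p_j\big(\mathbf 1-\gamma(\mathbf 1-g)\big)+\gamma\,p_{j-1}u_{j-1},\qquad Q_j(g,z)=\langle g-z;P_j(g)\rangle.$$
In round $t$ of block $j$, given the past, point $i$ is shown with probability $\frac12P_j(L(w_t))_i$. The following lemma is deterministic.

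**Lemma A.1.** *Let $g_1,\dots,g_m\in[0,1]^n$ be arbitrary, with average $\bar g$, and define $p_j$ by Lines 2 and 3. For all $z\in[0,1]^n$,*
$$F_r(\bar g)-\langle z;\bar p\rangle+r(\bar p)\le\frac1m\sum_{j=1}^mQ_j(g_j,z)+\frac{12\Lambda/\gamma+\gamma}{m}.$$

*Proof.* Set $g_{m+1}=g_m$ and $d_j=g_j-g_{j-1}$. For $0\le j\le m$, define
$$\Psi_j(x)=\max_{p\in\mathcal K}\Big\{\langle x;p\rangle-j\,r(p)-\frac{\mathrm{KL}(p)}\eta\Big\},\qquad X_j=\sum_{l=1}^jg_l-\frac\gamma2u_{j+1}^2+\frac\gamma4d_{j+1}^2.$$
The vector $X_j$ depends on the future and is used only in the analysis.

**Prediction error.** For $j\ge1$, let
$$v_j=X_j-x_j=d_j+\frac\gamma2(u_{j-1}^2-u_{j+1}^2)+\frac\gamma4d_{j+1}^2.$$
We have $|u_{j-1}^2-u_{j+1}^2|\le2|d_j|+2|d_{j+1}|$ and $\gamma\le1/2$. Hence $|v_j|\le\frac32|d_j|+\frac58|d_{j+1}|$. This gives $\eta v_j\le\mathbf 1$ and, by Cauchy–Schwarz,
$$\eta v_j^2\le3\eta(d_j^2+d_{j+1}^2)=\frac\gamma4(d_j^2+d_{j+1}^2).$$
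Since $u_{j+1}=u_j-d_{j+1}$, it follows that
$$X_j-X_{j-1}+\eta v_j^2\le g_j+\frac\gamma2\big(u_j^2-u_{j+1}^2+d_{j+1}^2\big)=g_j+\gamma u_jd_{j+1}.\tag{3}$$

**Potential.** The point $p_j$ attains $\Psi_j(x_j)$. By (F3), (F2) and (F1),
$$\Psi_j(X_j)\le\Psi_j(x_j)+\frac1\eta\log\langle e^{\eta v_j};p_j\rangle\le\Psi_j(x_j)+\langle v_j+\eta v_j^2;p_j\rangle.$$
Since $p_j$ is feasible in the definition of $\Psi_{j-1}(X_{j-1})$, we also have
$$\Psi_j(x_j)\le\Psi_{j-1}(X_{j-1})+\langle x_j-X_{j-1};p_j\rangle-r(p_j).$$
Combining these with (3) gives
$$\Psi_j(X_j)-\Psi_{j-1}(X_{j-1})\le\langle g_j+\gamma u_jd_{j+1};p_j\rangle-r(p_j).$$
As $d_1=-u_1$, we have $X_0\le0$ and $\Psi_0(X_0)\le0$. Also $\Psi_m(X_m)\ge mF_r(\bar g)-\gamma/2-\Lambda/\eta$. Summing over $j$ and using the convexity of $r$,
$$mF_r(\bar g)+m\,r(\bar p)\le\sum_{j=1}^m\langle g_j+\gamma u_jd_{j+1};p_j\rangle+\frac\gamma2+\frac\Lambda\eta.\tag{4}$$

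**Postponed mass.** We have $P_j(g_j)=p_j-\gamma p_ju_j+\gamma p_{j-1}u_{j-1}$, with $u_0=0$ and $d_{m+1}=0$. Summation by parts gives
$$\sum_{j=1}^mQ_j(g_j,z)=\sum_{j=1}^m\langle g_j+\gamma u_jd_{j+1};p_j\rangle-m\langle z;\bar p\rangle-\gamma\langle u_m(g_m-z);p_m\rangle.$$
Finally, $u_m(g_m-z)\le u_mg_m\le\mathbf 1/4$. Substituting in (4) proves the lemma. ∎

### A.2 Proof of Theorem 3.1

For fixed $z\in[0,1]^n$, the function $Q_j(\cdot,z)$ is a convex quadratic. On $[0,1]^n$, since $\gamma\le1/2$,
$$\frac{\partial Q_j}{\partial g_i}=p_{j,i}(1-\gamma+2\gamma g_i-\gamma z_i)+\gamma p_{j-1,i}u_{j-1,i}\in\big[0,\ (1+\gamma)p_{j,i}+\gamma p_{j-1,i}\big].\tag{5}$$
So it is also nondecreasing, and $w\mapsto Q_j(L(w),z)$ is convex. Let $j(t)$ be the block of round $t$. By Jensen's inequality,
$$\frac1m\sum_{j=1}^mQ_j(L(\bar w_j),z)\le\frac1T\sum_{t=1}^TQ_{j(t)}(L(w_t),z).\tag{6}$$

**Part (a).** Fix $w\in\mathcal W$. Let $Y_t=L_i(w_t)-L_i(w)$ if point $i$ is shown in round $t$, and $Y_t=0$ if nothing is shown. Then $Y_t\in[-1,1]$, its conditional mean is $\frac12Q_{j(t)}(L(w_t),L(w))$, and $\sum_tY_t\le R$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
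$$\frac1T\sum_{t=1}^TQ_{j(t)}(L(w_t),L(w))\le\frac{2R}T+\sqrt{\frac{8\log(1/\delta)}T}.\tag{7}$$
The function $F_r$ is nondecreasing, and $L(\bar w)\le\bar g$ by convexity. Lemma A.1, (6) and (7) therefore show that, for every penalty $r$ and every fixed $w$, with probability at least $1-\delta$,
$$F_r(L(\bar w))-\langle L(w);\bar p\rangle+r(\bar p)\le\varepsilon(\delta).\tag{8}$$
Part (a) is the case where $r=0$ and $w$ solves (OPT).

**Part (b).** Put $\varepsilon=\varepsilon(\delta/(S+1))$, and note that $\varepsilon\ge2/T$. Let $\phi(p)=\min_w\langle L(w);p\rangle$. By the minimax theorem, $\langle L(w);p\rangle-r_s(p)$ has a saddle point $(w_s^*,p_s^*)$. Its value is
$$V_s=\min_wF_{r_s}(L(w))=\max_{p\in\mathcal K}\{\phi(p)-r_s(p)\}=\phi(p_s^*)-r_s(p_s^*).$$
The saddle point is fixed before run $s$ starts. So with probability at least $1-\delta$, inequality (8) holds in every run $s$ with $w=w_s^*$ and right side $\varepsilon$. We work on this event. Run $0$ gives $F_0(L(\bar w^0))\le V+\varepsilon$.

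For $s\ge1$ we have $\sum_{l<s}\lambda_l=\lambda_s$. Thus $p\mapsto\langle L(w_s^*);p\rangle-r_s(p)$ is an affine function minus $\lambda_s\|p\|_2^2$, and it attains its maximum $V_s$ on $\mathcal K$ at $p_s^*$. Since $V_s\le F_{r_s}(L(\bar w^s))$, inequality (8) gives
$$\lambda_s\|\bar p^s-p_s^*\|_2^2\le V_s-\langle L(w_s^*);\bar p^s\rangle+r_s(\bar p^s)\le\varepsilon.$$
For $s=0$ the left side is at most $2/T\le\varepsilon$ as well. Hence $V_{s+1}\ge\phi(p_s^*)-r_{s+1}(p_s^*)\ge V_s-\varepsilon$ for all $s$, and so $\phi(p_S^*)\ge V_S\ge V-S\varepsilon$.

The function $\phi$ is $\sqrt n$-Lipschitz in $\|\cdot\|_2$, and $\lambda_S\ge nT$. Therefore
$$\phi(\bar p^S)\ge\phi(p_S^*)-\sqrt{\varepsilon/T}\ge V-(S+1)\varepsilon.$$
Together with the bound for run $0$, this proves (b).

**Part (c).** We need a version of (7) that is uniform in $w$. Let $\xi_t$ be the subgradient received in round $t$, with $\xi_t=0$ if nothing is shown, and let $\bar\xi_t$ be its conditional mean. Since $P_j\ge0$, convexity gives, for all $w$,
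$$\tfrac12Q_{j(t)}(L(w_t),L(w))\le\langle\bar\xi_t;w_t-w\rangle.$$
For the analysis, run a second copy of the learner on the vectors $(\bar\xi_t-\xi_t)/2\in\mathcal G$, and call its proposals $w_t'$. Then
$$\sum_t\langle\bar\xi_t;w_t-w\rangle=\sum_t\langle\xi_t;w_t-w\rangle+\sum_t\langle\bar\xi_t-\xi_t;w_t'-w\rangle+\sum_t\langle\bar\xi_t-\xi_t;w_t-w_t'\rangle.$$
The first two sums are at most $R$ and $2R$ for all $w$. The third does not depend on $w$. It is a martingale whose increments have conditional range at most $2M$, so it is at most $M\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. Apply Lemma A.1 and (6) with $r=0$ and $z=L(w)$, and maximize over $w$. ∎

### A.3 Proof of Theorem 3.2

The proofs of (a) and (b) used only (8), so it suffices to prove (8) with the new $\varepsilon(\delta)$. Fix $w$ and put $z=L(w)$ and $\beta=\log(3/\delta)$. Given the past, the observed vector $g_j\in[0,1]^n$ has mean $\mu_j=L(\bar w_j)$, and each coordinate has variance at most $\sigma^2$. Lemma A.1 applies to the observed vectors. We need three further bounds, each of which holds with probability at least $1-\delta/3$.

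**Rounds.** The probability of showing a point is affine in the observed loss, and the learner's sample is independent of that observation. So $Y_t$, now defined with the sampled loss, has the same conditional mean as before. By (6) and (7),
$$\frac1m\sum_jQ_j(\mu_j,z)\le\frac{2R}T+\sqrt{\frac{8\beta}T}.$$

**Noise in $Q_j$.** Let $D_j=Q_j(g_j,z)-Q_j(\mu_j,z)$, and write $\mathbb E_j$ for the expectation over the samples of pass $j$. The quadratic part of $Q_j$ gives $\mathbb E_jD_j=\gamma\,\mathbb E_j\langle(g_j-\mu_j)^2;p_j\rangle\le\gamma\sigma^2$. The upper bounds in (5) sum to at most $2$, so $|D_j|\le2$ and $\mathbb E_jD_j^2\le4\sigma^2$. By (F1), $\mathbb E_je^{\gamma D_j}\le e^{5\gamma^2\sigma^2}$. Markov's inequality gives
$$\frac1m\sum_jD_j\le5\gamma\sigma^2+\frac\beta{\gamma m}.$$

**Noise in $\bar g$.** Let $\bar\mu=\frac1m\sum_j\mu_j$. By (F1), each coordinate of $e^{\gamma m(\bar\mu-\bar g)}$ has expectation at most $e^{m\gamma^2\sigma^2}$. Apply Markov's inequality to the average of these coordinates, and then (F2) with $q=\mathbf 1/n$. Since $L(\bar w)\le\bar\mu$, we obtain
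$$F_r(L(\bar w))-F_r(\bar g)\le\max_{p\in\mathcal K}\langle\bar\mu-\bar g;p\rangle\le\gamma\sigma^2+\frac{\Lambda+\beta}{\gamma m}.$$

Adding these bounds to Lemma A.1 and using $\gamma^2\le\beta$, the left side of (8) is at most
$$\frac{2R}T+\sqrt{\frac{8\beta}T}+\frac{13\Lambda_\delta}{\gamma m}+6\gamma\sigma^2.$$
The choice of $\gamma$ completes the proof. ∎

## Appendix B. Proofs with the capped simplex

### B.1 Proof of Theorem 4.1

For $|J|\ge k$, let $F^J(g)$ be the average of the $k$ largest $g_i$ with $i\in J$, and let $F=F^{[n]}$. Define
$$\Phi(x)=\mathbb E\,F(x+Z),\qquad h_x(g)=\mathbb E\,F^{J(x,Z)}(g).$$
The function $h_x$ is nondecreasing, convex and positively homogeneous.

**Potential.** Let $g\in[0,1]^n$. If $i\notin J(x,Z)$, then $x_i+g_i+Z_i<(x+Z)_{(k)}\le(x+g+Z)_{(k)}$. So the $k$ largest coordinates of $x+g+Z$ lie in $J(x,Z)$, which gives
$$\Phi(x+g)\le\Phi(x)+h_x(g).\tag{9}$$
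By Jensen's inequality, $\Phi(x)\ge F(x)+1/\log2$. Using $F(Z)\le\theta+\frac1k\sum_i(Z_i-\theta)_+$ with $\theta=\log_2(n/k)$, we get $\Phi(0)\le\log_2(n/k)+1/\log2$.

Split the first $T$ rounds into blocks, the last possibly incomplete. For a block with $s$ rounds and average proposal $w$, apply (9) to $g=\frac sBL(w)$. By convexity, $B\,h_x(g)$ is at most the sum over the block of $\nu_t:=h_x(L(w_t))$. The sum of these vectors $g$ over all blocks is at least $\frac TBL(\bar w)$. Telescoping gives
$$T\,F(L(\bar w))\le B\log_2(n/k)+\sum_{t\le T}\nu_t.\tag{10}$$

**Concentration.** Given the past, let $A$ and $A'$ be the values of $F^J(L(w_t))$ on the two shortlists. They are i.i.d. in $[0,1]$, with mean $\nu_t$ and some variance $v$. Also $\langle L(w_t);a_t\rangle\ge\max(A,A')$. For $U=\nu_t-\max(A,A')$ we have
$$\mathbb EU=-\tfrac12\mathbb E|A-A'|\le-\tfrac12\mathbb E(A-A')^2=-v,\qquad\mathbb EU^2\le2v.$$
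By (F1), $\mathbb Ee^{U/2}\le1$. Hence $\exp\big(\frac12\sum_{t\le T}(\nu_t-\langle L(w_t);a_t\rangle)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}\nu_t\le\sum_{t\le T}\langle L(w_t);a_t\rangle+2\log\frac1\delta=T\min_w\langle L(w);\bar a\rangle+R_T^w+2\log\frac1\delta.$$
With (10), this is the claimed bound.

**Cost.** Let $Y=x+Z$ and $k\le s<n$. Condition on the set of indices of the $s$ largest coordinates of $Y$, and on the values of all other coordinates. The $s$ largest are then independent, each conditioned to exceed $Y_{(s+1)}$. By the form of the tail of $Z_i$, each exceeds $Y_{(s+1)}+1$ with probability at least $1/2$.

The event $|J(x,Z)|>s$ requires that fewer than $k$ of them do so. Thus $\mathbb P(|J(x,Z)|>s)\le\mathbb P(\mathrm{Bin}(s,1/2)<k)$, and this also holds trivially for $s<k$ and for $s\ge n$. The right side is the tail of the number of fair coin tosses needed to see $k$ heads, so $\mathbb E|J(x,Z)|\le2k$. The shortlists therefore cost at most $4kT$ evaluations in expectation, and the passes cost at most $nT/B\le kT$. ∎

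### B.2 Proof of Theorem 4.2

**Instances.** Let $\rho=\lceil k/m\rceil$, $n'=\lfloor n/\rho\rfloor$ and $\tau=1/(4m)$. Then $k\le\rho m\le k+m\le n/2$, so that $n'\ge2m$ and $\rho n'\ge n/2$. Let $\mathcal W$ be a product of $\rho m$ copies of $\mathcal S_d$, indexed by $(h,j)\in[\rho]\times[m]$, with $d>4m$ chosen below.

Draw independent uniform symbols $\theta_{h,j}\in[d]$. Let $y_{h,j}(w)$ be coordinate $\theta_{h,j}$ of factor $(h,j)$ of $w$, and let $y_{h,0}=1$. *Link $j$ of chain $h$* is the convex function
$$f_{h,j}=(y_{h,j-1}-y_{h,j}-\tau)_+\in[0,1].$$
Fix $\rho$ disjoint groups of $n'$ indices. Independently for each $h$, place the links of chain $h$ at uniformly random distinct indices of group $h$. All other losses are zero. A query returns the gradient if the value is positive, and the subgradient $0$ otherwise. The point with all $y_{h,j}=1$ has zero loss, so $V=0$.

**Part (a).** In each factor, the learner proposes the vertex $\theta_{h,j}$ if it knows this symbol, and the uniform vector otherwise. Link $(h,j)$ can be positive at this proposal only while $\theta_{h,j}$ is unknown. If it is positive when shown, the unique negative entry of its gradient reveals $\theta_{h,j}$. So each link causes a positive loss at most once. The total loss is at most $\rho m\le k+m$ on single points, and at most $\rho m/k\le1+m/k$ on sets of $k$ points.

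**Part (b).** By averaging, it suffices to consider a deterministic algorithm with $N\le nm/320$ queries on the random instance. A link becomes *discovered* when its index is queried after all earlier links of its chain have been discovered. Consider a modified oracle that answers correctly on discovered links, including one discovered by the current query, and returns $(0,0)$ otherwise. We add each discovery, with its symbol, to the transcript.

In the modified run, the symbols of undiscovered links are uniform given the transcript. A point of $\mathcal S_d$ has fewer than $4m$ coordinates above $\tau$. Let $E$ be the event that some query or the output has $y_{h,j}>\tau$ for a link that is undiscovered at that time. Then $\mathbb P(E)\le4(N+1)\rho m^2/d$, which is at most $1/10$ for large $d$.

A queried link that remains undiscovered has an undiscovered predecessor, so outside $E$ its true value is $0$. Hence the true and modified runs coincide outside $E$.

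Next we count discoveries in the modified run. Given the transcript, the next link of chain $h$ is uniform among the indices of group $h$ that hold no discovered link and have not been queried since the last discovery in that group (or since the start). Call a query *early* if fewer than $n'/4$ queries to its group have been made since then.

An early query makes a discovery with probability at most $1/(n'-m-n'/4)\le4/n'$. Every other discovery uses up at least $n'/4$ queries. The expected number of discoveries is therefore at most $8N/n'\le\rho m/20$. By Markov's inequality, with probability at least $9/10$ there are fewer than $\rho m/2$ discoveries, and then at least $\rho/2$ chains have their last link undiscovered.

Outside $E$, each such chain satisfies
$$\sum_{j=1}^mf_{h,j}(\hat w)\ge1-y_{h,m}(\hat w)-m\tau\ge1-(m+1)\tau\ge\frac12.$$
The uniform distribution on the $\rho m\ge k$ links belongs to $\mathcal S_{n,k}\subseteq\mathcal K$. With probability at least $4/5$, it gives $\hat w$ a loss of at least $(\rho/4)/(\rho m)=1/(4m)$. ∎
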